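# Undecidability of smoothness for conditional independence models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite list of irrelevance (conditional independence) statements defines a set of strictly positive distributions for every choice of finite state spaces. The list is called smooth if all these sets are manifolds. Lists read from undirected graphs, directed acyclic graphs and classical chain graphs are smooth, and a general criterion of smoothness has long been sought.

In this paper it is shown that no algorithm decides whether a list is smooth. Moreover, the size of the state spaces at which a singularity first appears has no computable bound in terms of the number of variables. We also give a list over 24 binary variables which constrains no log-linear interaction twice and whose model is not a manifold. This refutes the conjecture of Evans that every complete marginal log-linear parameterization is smooth. Both results use cycles in the dominance relation of annotated graphs.

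**Keywords:** irrelevance relation, annotated graph, dominance, smooth model, marginal log-linear parameter, undecidability

## 1. Introduction

### 1.1. Motivation

Paz, Geva and Studený [14] introduced annotated graphs to represent irrelevance relations beyond the reach of Undirected Graphs (UGs), Directed Acyclic Graphs (DAGs) and Chain Graphs (CGs). Their theory requires that a certain *dominance* relation between annotations has no cycles. They close with a probabilistic example in which dominance is cyclic, and suggest that a more general theory may exist.

The three classical schemes have a property that one would like to keep in any such extension. The positive distributions obeying a given graph form a manifold. The usual chi-square approximations and parameter counts rely on this, and they can fail at singular points [6]. It is therefore natural to ask which lists of statements define manifolds. Sufficient conditions and singular examples have accumulated in the statistical literature [1, 4, 5, 7, 8, 16].

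We show that no effective criterion exists when the state spaces are unrestricted (Theorem 3.2). We also show that a conjectured sufficient condition, which has a simple form in terms of dominance, fails already for binary variables (Theorem 3.1). In both cases a cycle of statements sustains a dependence that is impossible near the product distributions.

### 1.2. Organization

Section 2 supplies the background. The constructions and the two theorems are presented in Section 3. Section 4 derives consequences of the constructed lists, and Section 5 builds distributions satisfying them. Section 6 compares the results with earlier work and lists open problems. The proof of the main theorem is completed in Section 7.

## 2. Background

### 2.1. Irrelevance Models

Let $V$ be a finite set of attributes. As in [14], juxtaposition denotes union, and a *triplet* $(X,Z,Y)$ of disjoint subsets of $V$ states that $X$ and $Y$ are conditionally independent given $Z$. We use Symmetry, Decomposition, Weak Union and Contraction freely.

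Let attribute $v$ have $d_v\ge 2$ states, and put $d=(d_v)_{v\in V}$. The *model* $M_d(\Sigma)$ of a list $\Sigma$ of triplets is the set of strictly positive distributions satisfying every triplet in $\Sigma$.

**Definition 2.1.** A model is *smooth* if near each of its points it is an embedded $C^1$ submanifold of the probability simplex. A list $\Sigma$ is *smooth* if $M_d(\Sigma)$ is smooth for every $d$.

Whenever we prove smoothness, the manifold is in fact analytic. The order of differentiability is thus immaterial.

### 2.2. Elements and Dominance

A non-degraded *element* of an annotated graph is a pair $k=(D(k),R(k))$ of disjoint subsets of $V$ with $|D(k)|=2$. It *dominates* an element $l$ if $D(k)\cap R(l)\neq\emptyset$ [14]. We impose no regularity conditions, and we read the element $(\{a,b\},R)$ as the triplet $(a,V\setminus abR,b)$. This agrees with the final example of [14]. Every list of triplets can be converted to a set of elements with the same models.

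For positive distributions, the triplet of $k$ says that certain log-linear interactions vanish in the marginal on $V\setminus R(k)$. These are the interactions indexed by the sets $S$ with $D(k)\subseteq S\subseteq V\setminus R(k)$. We say that $k$ *constrains* these sets.

**Observation 2.1.** Two elements constrain a common set if and only if neither dominates the other.

Indeed, both conditions say that $D(k)\cup D(l)$ is disjoint from $R(k)\cup R(l)$.

Call a set of elements *total* if, of any two distinct members, at least one dominates the other. Suppose that the elements can even be listed so that each dominates all later ones. Then the model is a hierarchical marginal log-linear model, and it is smooth by the results of Bergsma and Rudas [1].

A collection of marginal log-linear parameters is *complete* if it takes every interaction from exactly one marginal. Evans [7] conjectured that every complete collection is a smooth parameterization of the positive distributions. By Observation 2.1, this would make every total set of elements smooth.

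### 2.3. Marginal Triplets

A triplet is *marginal* if its middle set is empty. The following lemma uses the familiar moment coordinates; compare [2].

**Lemma 2.1.** *A list of marginal triplets is smooth, and each of its models has the same dimension at all points.*

**Proof:**
Fix a reference state for every attribute. Consider the marginal probabilities $P(\mathbf x_A)$, where $A\ne\emptyset$ and $\mathbf x_A$ uses no reference state. They form an affine coordinate system on the simplex, so their logarithms form an analytic chart of its interior. The triplet $(X,\emptyset,Y)$ is equivalent to the equations
$$P(\mathbf x_{AB})=P(\mathbf x_A)P(\mathbf x_B),\qquad \emptyset\ne A\subseteq X,\quad \emptyset\ne B\subseteq Y,$$
in these coordinates. The equations are linear in the chart. □

### 2.4. Two Facts about Groups

Let $\Gamma$ be a finitely presented group. Call a word $w$ in its generators *finitely trivial* if every homomorphism from $\Gamma$ to a finite group maps $w$ to the identity.

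**Claim 2.1** (Slobodskoi [18]; see also [3]). No algorithm decides, given a finite presentation and a word, whether the word is finitely trivial.

**Claim 2.2** (Malcev [12]). Finitely generated groups of invertible real matrices are residually finite. Hence a finitely trivial word acts as the identity in every finite-dimensional real representation of $\Gamma$.

## 3. The Constructions

### 3.1. Definitions and Notation

The *flattening* of $(X,Z,Y)$ is the marginal triplet $(X,\emptyset,ZY)$. It is equivalent to the conjunction of $(X,Z,Y)$ and $(X,\emptyset,Z)$. The order of $X$ and $Y$ matters in this definition. If $\Sigma^\flat$ is the list of flattenings of the members of $\Sigma$, then $M_d(\Sigma^\flat)\subseteq M_d(\Sigma)$.

A *sign* is a random variable with values $\pm1$. For odd $N$, let $m_N(\gamma)$ be the expected majority of $N$ independent signs of mean $\gamma$. It is a polynomial with rational coefficients, and $m_N(\gamma)\to1$ as $N\to\infty$ for fixed $0<\gamma\le 1$.

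**Definition 3.1.** Let $a,x,z_1,\dots,z_J$ be attributes, with $a$ different from the others. The *amplifier* $\mathrm{Amp}_N(a,x;z_1,\dots,z_J)$ uses new attributes $e_{ji},b_{ji}$ for $1\le j\le J$ and $1\le i\le N$. Let $B$ be the set of all $b_{ji}$, linearly ordered, and let $B_{<b}$ consist of its members preceding $b$. The amplifier is the following list.

(A1) $(a,z_j,e_{ji})$ for all $j,i$.

(A2) $(a,e_{ji},b_{ji})$ for all $j,i$.

(A3) $(b,a,B_{<b})$ for all $b\in B$.

(A4) $(a,B,x)$.

The triplets (A3) say that the members of $B$ are mutually independent given $a$. If $a$ is independent of each $z_j$, the amplifier forces $a$ to be independent of $x$. On the other hand, for large $N$ a very weak dependence between $a$ and the $z_j$ can support a much stronger one between $a$ and $x$.

### 3.2. Reduction Algorithm

We describe the algorithm here and postpone its analysis.

**The reduction algorithm**

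0. *Input:* a finite presentation of a group $\Gamma$ and a word $w$.

1. *Triangulation:* Construct a finite connected simplicial complex with fundamental group $\Gamma$, in which $w$ is represented by a closed edge path $o_0o_1o_2o_3o_0$ on four distinct vertices. { Add a generator equal to $w$ and take the second barycentric subdivision of the presentation complex. }

2. *Doubling:* Replace every vertex by two *twins*. A set of at most three new vertices is a simplex if its image is a simplex. Call the resulting complex $L$, and let $o_i$ now denote one of its two copies. Call two vertices *close* if they are equal or adjacent. { The fundamental group is unchanged. Every edge lies in a triangle. A vertex, its twin and any other neighbour form a triangle. }

3. *Initiation:* The *primary* attributes are $u,\hat u$ for every vertex $u$ of $L$, and $y_j,q_j,s_j,z_j$ for $j=1,2,3$. Let $n$ be their number and put $\varepsilon=1/(8n)$. Find an odd $N$ with $m_N(\varepsilon^9/16)\ge 1/2$.

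4. *Output:* the list $\Sigma$ of the following triplets, where $j$ ranges over $1,2,3$.

   (S1) $(u,\hat r,v)$ and $(\hat u,r,\hat v)$, whenever $u\ne v$ and $\{u,r,v\}$ is a simplex of $L$. { The cases $r=u$ and $r=v$ are included. }

   (S2) $(o_1,o_0,y_j),\ (y_j,o_1,o_2),\ (y_j,o_2,q_j),\ (y_j,\emptyset,q_j)$.

   (S3) $(o_3,o_0,y_j),\ (o_3,y_j,s_j),\ (s_j,o_3,o_2),\ (s_j,o_2,q_j),\ (s_j,q_j,z_j)$.

   (S4) $(z_j,s_j,\hat v)$ for every vertex $v$.

   (S5) $\mathrm{Amp}_N(\hat v,u;z_1,z_2,z_3)$ for every ordered pair of close vertices $u,v$. Each amplifier has its own new attributes.

   (S6) $(\hat o_0,o_0,h),\ (\hat o_0,o_0,h'),\ (h,\hat o_0,h'),\ (h,\emptyset,h')$, where $h,h'$ are new attributes.

Informally, (S1) produces a representation of $\Gamma$. The triplets (S2)–(S4) allow $z_j$ to depend on $\hat v$ only if $w$ acts non-trivially. The amplifiers close the cycle: without that dependence, the dependencies carrying the representation vanish too. If they do not vanish, (S6) creates a singularity.

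### 3.3. Example and Main Result

The shortest cycle of this kind feeds an amplifier with its own output. Put
$$\Sigma_*=\mathrm{Amp}_{11}(a,x;x).$$
Its 24 attributes are $a,x,e_1,\dots,e_{11},b_1,\dots,b_{11}$. To write it as a set of elements, replace (A3) by the equivalent triplets $(b_j,\,ab_1\dots b_{i-1},\,b_i)$ for $i<j$.

**Theorem 3.1.** *This set of elements is total. For binary attributes, its model is a manifold near every positive product distribution, but it is not smooth. Consequently, some complete marginal log-linear parameterization of 24 binary variables has a singular Jacobian at a strictly positive distribution.*

The main result of the paper is the following.

**Theorem 3.2.** *Let $\Sigma$ be the output of the reduction algorithm.*

*(a) For every $d$, the models $M_d(\Sigma)$ and $M_d(\Sigma^\flat)$ coincide near every positive product distribution.*

*(b) If $w$ is finitely trivial, then $M_d(\Sigma)=M_d(\Sigma^\flat)$ for every $d$, and $\Sigma$ is smooth.*

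*(c) If $w$ has a non-trivial image in a finite quotient $G$ of $\Gamma$, then $M_d(\Sigma)$ is not smooth when every attribute has $2^{|G|}$ states.*

*In particular, no algorithm decides whether a finite list of triplets is smooth.*

Theorem 3.1 is proved in Section 5.2 and Theorem 3.2 in Section 7.

## 4. Proofs

### 4.1. Properties of the Amplifier

Fix a positive distribution. Let $\delta(X,Y)$ be the largest total variation distance between the conditional distributions of $Y$ given two values of $X$. This is Dobrushin's coefficient. It lies in $[0,1]$, depends continuously on the distribution, and vanishes exactly when $X$ and $Y$ are independent. It is submultiplicative under composition of stochastic matrices, so
$$(X,Z,Y)\ \Rightarrow\ \delta(X,Y)\le\delta(X,Z)\,\delta(Z,Y). \tag{1}$$

**Lemma 4.1.** *If a positive distribution satisfies (A1)–(A4), then*
$$\delta(a,x)\le\sum_{j,i}\delta(a,z_j)\,\delta(z_j,e_{ji}).$$
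*If moreover $a$ is independent of each $z_j$, then the flattenings of (A1)–(A4) hold.*

**Proof:**
Total variation is subadditive over product distributions. Hence (A3) gives $\delta(a,B)\le\sum_{j,i}\delta(a,b_{ji})$. By (1),
$$\delta(a,x)\le\delta(a,B),\qquad \delta(a,b_{ji})\le\delta(a,e_{ji})\le\delta(a,z_j)\,\delta(z_j,e_{ji}).$$
This proves the inequality. If all $\delta(a,z_j)$ vanish, the same estimates show that $a$ is independent of each $e_{ji}$, of each $b_{ji}$ and of $B$. Contraction now gives the flattenings. □

**Lemma 4.2.** *Let $P\in M_d(\Sigma)$, and suppose that $u$ and $\hat v$ are independent for all close $u,v$. Then $P\in M_d(\Sigma^\flat)$.*

**Proof:**
It suffices to verify $(X,\emptyset,Z)$ for each $(X,Z,Y)$ in $\Sigma$. For (S1) this is the hypothesis. The flattenings of (S1) show that $u$ and $v$ are independent whenever they are adjacent. This settles the first triplets of (S2) and (S3). For each later triplet in these two lines, the required independence follows from the flattening of its predecessor.

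In particular, $s_j$ and $z_j$ are independent, which settles (S4). Then $\hat v$ is independent of each $z_j$, and Lemma 4.1 settles (S5). The first two triplets of (S6) are covered by the hypothesis, and the third by the flattening of the first. The fourth is marginal. □

### 4.2. The Induced Representation

Fix $P\in M_d(\Sigma)$. For an attribute $a$, let $H_a$ be the Euclidean space of real functions of $a$ with mean zero, with the inner product of $L^2(P)$. Define $\sigma_{ab}:H_b\to H_a$ by $\sigma_{ab}f=\mathbb E[f\mid a]$. Then $\sigma_{ba}=\sigma_{ab}^*$, and $\sigma_{ab}=0$ exactly when $a$ and $b$ are independent. Moreover,
$$(a,c,b)\ \Rightarrow\ \sigma_{ab}=\sigma_{ac}\sigma_{cb}. \tag{2}$$

**Lemma 4.3.** *If $w$ is finitely trivial, then $\sigma_{o_0o_1}\sigma_{o_1o_2}=\sigma_{o_0o_3}\sigma_{o_3o_2}$.*

**Proof:**
For close $u,v$ put $A_{uv}=\sigma_{u\hat v}$. Put also $t_u=A_{uu}$ and $T_u=t_ut_u^*$. Let $u,v$ be adjacent. Applying (2) to (S1) with $r=u$ and with $r=v$ gives
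$$\sigma_{uv}=t_uA_{vu}^*=A_{uv}t_v^*,\qquad t_u^*A_{uv}=A_{vu}^*t_v .$$
Hence $\sigma_{uv}t_v=t_uA_{vu}^*t_v=T_uA_{uv}$. Multiplying on the right by $t_v^*$, we obtain
$$\sigma_{uv}T_v=T_u\sigma_{uv}. \tag{3}$$
For a triangle $\{u,r,v\}$, (S1) also gives $\sigma_{uv}=A_{ur}A_{vr}^*$. Therefore
$$\sigma_{ur}\sigma_{rv}=\sigma_{ur}t_rA_{vr}^*=T_uA_{ur}A_{vr}^*=T_u\sigma_{uv}. \tag{4}$$

Let $T_u^+$ be the Moore–Penrose inverse of the self-adjoint operator $T_u$, and put $\beta_{uv}=T_u^+\sigma_{uv}$. The range of $\sigma_{uv}$ lies in the range of $t_u$, which is the range of $T_u$. Thus $\sigma_{uv}=T_u\beta_{uv}$. By (3), $\sigma_{uv}$ maps each eigenspace of $T_v$ into the eigenspace of $T_u$ with the same eigenvalue. Hence $\sigma_{uv}T_v^+=T_u^+\sigma_{uv}$, and (4) yields
$$\beta_{ur}\beta_{rv}=\beta_{uv}\quad\text{for every ordering of a triangle } \{u,r,v\}. \tag{5}$$

We next find subspaces on which these maps are invertible. In a triangle, (5) gives
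$$\beta_{uv}\beta_{vu}=\beta_{ur}\beta_{rv}\beta_{vu}=\beta_{ur}\beta_{ru}.$$
Taking for $r$ the twin of $u$ shows that $F_u=\beta_{uv}\beta_{vu}$ does not depend on the neighbour $v$. Every edge $\{u,v\}$ lies in a triangle $\{u,r,v\}$, so
$$F_u\beta_{uv}=\beta_{ur}\beta_{ru}\beta_{uv}=\beta_{ur}\beta_{rv}=\beta_{uv}.$$
It follows that $F_u^2=F_u$ and $\beta_{uv}F_v=F_u\beta_{uv}=\beta_{uv}$. Thus $\beta_{uv}$ vanishes on the kernel of $F_v$ and maps the range of $F_v$ isomorphically onto the range of $F_u$, with inverse $\beta_{vu}$.

By (5), products of these isomorphisms along closed edge paths define a representation of $\Gamma$ on the range of $F_{o_0}$. By Claim 2.2, $w$ acts as the identity. Hence
$$\beta_{o_0o_1}\beta_{o_1o_2}=\beta_{o_0o_3}\beta_{o_3o_2}$$
on the range of $F_{o_2}$. Both sides vanish on its kernel, so they agree everywhere. Finally, (3) gives $\sigma_{o_0o_i}\sigma_{o_io_2}=T_{o_0}^2\beta_{o_0o_i}\beta_{o_io_2}$ for $i=1,3$. □

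## 5. Construction of Distributions - Additional Proofs

### 5.1. Symmetric Distributions of Signs

A joint distribution of signs is *symmetric* if it is invariant under changing all signs at once. Densities are taken with respect to the uniform distribution.

**Observation 5.1.** A symmetric distribution of three signs $a,c,b$ satisfies $(a,c,b)$ if $\mathbb E[ab]=\mathbb E[ac]\,\mathbb E[cb]$.

Indeed, the odd moments vanish, so the density is $(1+\mathbb E[ac]\,ac)(1+\mathbb E[cb]\,cb)$.

**Observation 5.2.** Let $\xi_1,\xi_2,\xi_3$ be three of the signs in a positive symmetric distribution, and let $\Lambda=(\mathbb E[\xi_i\xi_j])$. Suppose that $p\in\mathbb R^3$ and $\|\Lambda^{-1}p\|_1<1$. Then the distribution has a positive symmetric extension by a sign $e$ with $\mathbb E[e\xi_i]=p_i$ for $i=1,2,3$.

To see this, put $\alpha=\Lambda^{-1}p$ and draw $e$ with conditional probability $\frac12(1+e\sum_i\alpha_i\xi_i)$.

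For $0\le\gamma,\kappa<1$ and odd $N$, let $Q_{\gamma,\kappa}$ be the distribution of signs $a,x,b_1,\dots,b_N$ with density
$$\bigl(1+\kappa\,x\,\mathrm{maj}(b_1,\dots,b_N)\bigr)\prod_{i=1}^N(1+\gamma\,ab_i).$$
It is positive and symmetric, and it satisfies (A3) and (A4). Moreover,
$$\mathbb E[ab_i]=\gamma,\qquad \mathbb E[ax]=\kappa\,m_N(\gamma).$$

### 5.2. Proof of Theorem 3.1

The elements of (A1) constrain the sets $ae_i$ and $ae_ix$. Those of (A2) constrain $ab_i$ and $ab_ie_i$. The element of (A3) indexed by $i<j$ constrains the subsets of $aB$ whose two largest indices are $i$ and $j$. The element (A4) constrains the sets between $ax$ and $axB$. No set occurs twice, so the set of elements is total by Observation 2.1.

Let $M$ and $M^\flat$ be the binary models of $\Sigma_*$ and $\Sigma_*^\flat$. On $M$, Lemma 4.1 gives
$$\delta(a,x)\le\delta(a,x)\sum_i\delta(x,e_i).$$
Near a product distribution the sum is less than 1, so $\delta(a,x)=0$. By the same lemma, $M$ coincides there with $M^\flat$, which is a manifold by Lemma 2.1.

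We now construct a curve in $M$ that leaves $M^\flat$. Put $\kappa=0.99$ and $\mu=\binom{10}{5}2^{-10}=63/256$. The number $\mu$ is the correlation of the majority of eleven fair independent signs with any one of them, and $m_{11}'(0)=11\mu$. For small $\gamma>0$ put
$$\rho=\kappa\,m_{11}(\gamma),\qquad \tau=\sqrt{\gamma/\rho}.$$
Both extend continuously to $\gamma=0$, where $\rho=0$ and $\tau=(11\kappa\mu)^{-1/2}<0.611$.

Start from $Q_{\gamma,\kappa}$. For each $i$, apply Observation 5.2 to $a,x,b_i$ with $p=(\tau\rho,\tau,\tau)$, and call the new sign $e_i$. We check that this is allowed. At $\gamma=0$ we have $\mathbb E[ax]=\mathbb E[ab_i]=0$ and $\mathbb E[xb_i]=\kappa\mu>0.243$. Hence
$$\Lambda^{-1}p=\frac{\tau}{1+\kappa\mu}\,(0,1,1),\qquad \|\Lambda^{-1}p\|_1<\frac{1.222}{1.243}<1 .$$
The inequality persists for small $\gamma$. We obtain positive distributions $P_\gamma$ depending continuously on $\gamma\ge0$.

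Under $P_\gamma$,
$$\mathbb E[ae_i]=\tau\rho=\mathbb E[ax]\,\mathbb E[xe_i],\qquad \mathbb E[ab_i]=\tau^2\rho=\mathbb E[ae_i]\,\mathbb E[e_ib_i].$$
So (A1) and (A2) hold by Observation 5.1, and $P_\gamma\in M$. For $\gamma>0$ we have $\mathbb E[ax]>0$, and therefore $P_\gamma\notin M^\flat$.

Under $P_0$, the sign $a$ is fair and independent of all the others jointly, and $B$ is uniformly distributed. These properties hold along the whole segment joining $P_0$ to the uniform distribution. Thus the segment lies in $M^\flat$.

Suppose that $M$ is smooth. Its dimension is then constant along the segment, and at the uniform end it equals $\dim M^\flat$. A submanifold of full dimension is open, so $M=M^\flat$ near $P_0$. This contradicts the existence of the curve $P_\gamma$.

Finally, take each constrained interaction from the marginal of the element constraining it, and every other interaction from $V$. This is a complete collection of parameters, and $M$ is the zero set of a subcollection. If its Jacobian were invertible everywhere, $M$ would be smooth. □

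### 5.3. Amplification and Gluing

Let $\varepsilon$ and $N$ be as in the reduction algorithm.

**Lemma 5.1.** *Suppose that signs $a,x,z$ have a positive symmetric distribution with*
$$\mathbb E[ax]=\varepsilon,\qquad \mathbb E[az]=\varepsilon^9,\qquad \mathbb E[xz]=0.$$
*Then it has a positive extension by signs $e_i,b_i$ that satisfies $\mathrm{Amp}_N(a,x;z)$.*

**Proof:**
Put $\gamma=\varepsilon^9/16$ and $\kappa=\varepsilon/m_N(\gamma)\le2\varepsilon<1$. The marginal of $Q_{\gamma,\kappa}$ on $ax$ is the given one. Draw $B$ from $Q_{\gamma,\kappa}(B\mid a,x)$, conditionally independently of $z$. Then (A3) and (A4) hold.

The function $\mathbb E[b_i\mid a,x]$ is odd and bounded by 1. It therefore equals $\alpha a+\alpha'x$ with $|\alpha|+|\alpha'|\le1$, and so $|\mathbb E[zb_i]|\le\varepsilon^9$. Thus all off-diagonal entries of the matrix $\Lambda$ of $a,z,b_i$ are at most $1/8$ in absolute value. It follows that $\|\Lambda^{-1}p\|_1\le\frac43\|p\|_1$ for every $p$.

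Add $e_i$ by Observation 5.2 with $p=(\varepsilon^9/4,\,1/4,\,1/4)$. Then
$$\mathbb E[ae_i]=\mathbb E[az]\,\mathbb E[ze_i],\qquad \mathbb E[ab_i]=\mathbb E[ae_i]\,\mathbb E[e_ib_i].$$
Observation 5.1 gives (A1) and (A2). □

The next lemma rests on the standard recursion for matching polynomials [9]; see also [17].

**Lemma 5.2.** *Let a finite graph have real edge weights $c_{ij}$ with $\sum_j|c_{ij}|\le1/4$ at every node $i$. For a set $W$ of nodes put*
$$f_W(\xi)=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}c_{ij}\xi_i\xi_j,\qquad \xi\in\{\pm1\}^W,$$
*where $\mathcal M$ ranges over the matchings inside $W$, including the empty one. Then $f_W$ is a positive symmetric density. Its marginal on $W'\subseteq W$ is $f_{W'}$, and it factorizes over the connected components of the subgraph induced by $W$.*

**Proof:**
For $i\in W$,
$$f_W=f_{W\setminus i}+\sum_{j\in W\setminus i}c_{ij}\xi_i\xi_j\,f_{W\setminus ij}.$$
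We show by induction on $|W|$ that $f_W\ge\frac12f_{W\setminus i}>0$, starting from $f_\emptyset=1$. The induction hypothesis gives $0<f_{W\setminus ij}\le2f_{W\setminus i}$. So the sum is at most $\frac12f_{W\setminus i}$ in absolute value, as needed.

Averaging the recursion over $\xi_i$ gives $f_{W\setminus i}$. This proves normalization and the statement about marginals. Symmetry and factorization follow from the definition. □

## 6. Discussion

### 6.1. Comparison with Earlier Work

The classical singular list is $\{(a,\emptyset,b),(a,c,b)\}$, which constrains the set $ab$ twice. It is the pattern used in (S6). Drton [5] found singularities under non-classical interpretations of CGs. Colombi and Forcina [4] noted that all the non-smooth models then known constrain some interaction in two marginals.

Evans [7] treated the models on four variables without such a repetition. He also proved smoothness for certain cyclic specifications, using the uniqueness of the stationary distribution of a positive Markov chain. In Theorem 3.1 the cycle is nonlinear and this uniqueness is lost. The use of a majority to restore a weak signal goes back to von Neumann [13].

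Li [11] and Kühne and Yashfe [10] proved that implication between irrelevance statements is undecidable when zero probabilities are allowed. The latter also reduce from Claim 2.1. Both proofs use functional dependence, which is absent from positive distributions. A reduction for implication also need not control the shape of the model, whereas Theorem 3.2(b) identifies the entire model. Making the whole object collapse when one word is trivial follows the strategy of the Adian–Rabin theorem [15].

Theorem 3.2 concerns the recognition of smooth lists. It leaves open the possibility that every smooth list is equivalent to one from a well-behaved class.

### 6.2. Open problems

1. Is smoothness decidable for total sets of elements? The lists of Theorem 3.2 repeat interactions.
2. Is it decidable whether all models of a list are manifolds near the uniform distribution?
3. What is the smallest number of attributes for which a total set of elements can fail to be smooth?

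## 7. Proof of Theorem 3.2

### 7.1. Parts (a) and (b)

Let $P\in M_d(\Sigma)$, and let $\delta_*$ be the maximum of $\delta(\hat v,u)$ over close pairs $u,v$. By Lemma 4.2, it suffices in both parts to show that $\delta_*=0$.

Apply (1) to (S3) and to the triplet $(o_3,\hat o_2,o_2)$ of (S1). This gives
$$\delta(s_j,z_j)\le\delta(s_j,q_j)\le\delta(s_j,o_2)\le\delta(o_3,o_2)\le\delta(\hat o_2,o_2)\le\delta_* .$$
By (S4), $\delta(\hat v,z_j)\le\delta(\hat v,s_j)\,\delta_*$. Lemma 4.1 now yields
$$\delta_*\le 3N\,\max_{v,j}\delta(\hat v,s_j)\cdot\delta_* .$$
Near a product distribution the factor in front of $\delta_*$ is less than 1. This proves (a).

Suppose now that $w$ is finitely trivial. Applying (2) to (S2) and (S3), we get
$$0=\sigma_{y_jq_j}=\sigma_{y_jo_0}\,\sigma_{o_0o_1}\sigma_{o_1o_2}\,\sigma_{o_2q_j},$$
$$\sigma_{s_jz_j}=\sigma_{s_jy_j}\,\sigma_{y_jo_0}\,\sigma_{o_0o_3}\sigma_{o_3o_2}\,\sigma_{o_2q_j}\,\sigma_{q_jz_j}.$$
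Lemma 4.3 implies $\sigma_{s_jz_j}=0$. By (S4), every $\hat v$ is independent of every $z_j$, and Lemma 4.1 gives $\delta_*=0$. Together with Lemma 2.1, this proves (b).

### 7.2. Part (c)

Every attribute will be a vector of signs indexed by $G$.

*The primary attributes.* Choose a spanning tree of $L$ containing the path $o_1o_2o_3o_0$. The quotient map assigns elements $g_{uv}\in G$ to the ordered close pairs so that:

- $g_{uu}=1$, and $g_{uv}=1$ on the edges of the tree;
- $g_{ur}g_{rv}=g_{uv}$ whenever $\{u,r,v\}$ is a simplex;
- $\omega=g_{o_0o_1}$ is not the identity.

Let $U_g$ be the permutation matrix of left multiplication by $g$. Multiplication by $\omega$ has no fixed points, so $G$ can be coloured with three colours in such a way that $g$ and $\omega g$ always differ in colour. Let $\Pi_j$ be the diagonal projection onto colour $j$. Then $\Pi_jU_\omega\Pi_j=0$.

Assign a $G\times G$ matrix $C_{ab}$ to each pair of distinct primary attributes according to the table. Put $C_{ba}=C_{ab}^{\top}$, and let the matrices of all remaining pairs be zero.

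| Pair $(a,b)$ | $C_{ab}$ |
|---|---|
| $(u,\hat v)$, for $u,v$ close | $\varepsilon U_{g_{uv}}$ |
| $(u,v)$ and $(\hat u,\hat v)$, for $u,v$ adjacent | $\varepsilon^2U_{g_{uv}}$ |
| $(y_j,o_0),\ (o_2,q_j),\ (s_j,y_j),\ (q_j,z_j),\ (\hat v,s_j)$ | $\varepsilon\Pi_j$ |
| $(y_j,o_1);\ (y_j,o_2)$ | $\varepsilon^3\Pi_jU_\omega;\ \ \varepsilon^5\Pi_jU_\omega$ |
| $(y_j,o_3);\ (s_j,o_3);\ (s_j,o_2)$ | $\varepsilon^3\Pi_j;\ \ \varepsilon^4\Pi_j;\ \ \varepsilon^6\Pi_j$ |
| $(s_j,q_j);\ (s_j,z_j);\ (\hat v,z_j)$ | $\varepsilon^7\Pi_j;\ \ \varepsilon^8\Pi_j;\ \ \varepsilon^9\Pi_j$ |

Every triplet $(a,c,b)$ of (S1)–(S4) with a non-empty middle set satisfies
$$C_{ab}=C_{ac}C_{cb}. \tag{6}$$
For (S1) this is the identity $g_{ur}g_{rv}=g_{uv}$. For $(y_j,o_2,q_j)$ it is the identity $\Pi_jU_\omega\Pi_j=0$. The other cases are read from the table, using $g_{o_1o_2}=g_{o_0o_3}=g_{o_3o_2}=1$.

Regard the entries of these matrices as edge weights on the set of all signs of primary attributes. Each matrix has at most one non-zero entry in each row and column, and this entry is at most $\varepsilon$. The weights at a node thus sum to at most $n\varepsilon\le1/4$. Lemma 5.2 provides a positive joint distribution.

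Consider a triplet $(a,c,b)$ as above. By (6), each component of the graph induced on the signs of $a,c,b$ is one of the following:

- an isolated node;
- a single edge containing a sign of $c$;
- a triangle with one sign from each attribute, whose $ab$ weight is the product of its other two weights.

By Lemma 5.2 and Observation 5.1, the marginal density is a function of $ac$ times a function of $cb$. So the triplet holds. The triplet $(y_j,\emptyset,q_j)$ holds because $C_{y_jq_j}=0$. Hence (S1)–(S4) are satisfied.

*The amplifiers.* Fix close $u,v$. The marginal distribution of $\hat v,u,z_1,z_2,z_3$ splits into independent blocks. For each $g\in G$, of colour $j$, one block consists of the $g$-th sign of $\hat v$, its neighbour among the signs of $u$, and the $g$-th sign of $z_j$. This block satisfies the assumptions of Lemma 5.1. All remaining signs are isolated.

Given the primary attributes, extend these blocks independently by the conditional distributions of Lemma 5.1. For $g$ of colour $j$, this defines the $g$-th signs of $e_{ji}$ and $b_{ji}$ for all $i$. Let the other signs of the new attributes be fair and independent of everything else.

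Every triplet of $\mathrm{Amp}_N(\hat v,u;z_1,z_2,z_3)$ now holds within each block. The blocks are independent, so it holds for the vectors too. Perform this extension for all the amplifiers, conditionally independently given the primary attributes. Then add $h$ and $h'$, uniform and independent of each other and of the rest. The result is a strictly positive distribution $P_0\in M_d(\Sigma)$.

*The singularity.* Choose signs $\xi,\theta,\theta'$ belonging to $o_0,h,h'$ respectively. Let $\hat\xi$ be the sign of $\hat o_0$ with the same index as $\xi$. Under $P_0$ we have $\mathbb E[\xi\mid\hat o_0]=\varepsilon\hat\xi$.

For $|t|<1$, both
$$P_0\cdot(1+t\xi\theta)\qquad\text{and}\qquad P_0\cdot(1+t\xi\theta')$$
belong to $M_d(\Sigma)$. Indeed, the marginal on the attributes other than $h,h'$ is unchanged. One of $h,h'$ is drawn from $o_0$ alone and the other is independent of everything, so (S6) holds.

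Suppose that $M_d(\Sigma)$ is a $C^1$ manifold near $P_0$. The sum of two tangent vectors is again tangent, so the model contains a curve
$$P_t=P_0\cdot\bigl(1+t\xi(\theta+\theta')\bigr)+o(t).$$
Under $P_t$, both $\mathbb E[\theta\mid\hat o_0]$ and $\mathbb E[\theta'\mid\hat o_0]$ equal $t\varepsilon\hat\xi+o(t)$. The triplet $(h,\hat o_0,h')$ then gives
$$\mathrm{Cov}(\theta,\theta')=\mathrm{Cov}\bigl(\mathbb E[\theta\mid\hat o_0],\,\mathbb E[\theta'\mid\hat o_0]\bigr)=t^2\varepsilon^2+o(t^2).$$
This is non-zero for small $t\ne0$, contrary to $(h,\emptyset,h')$. Part (c) is proved.

By (b) and (c), $\Sigma$ is smooth if and only if $w$ is finitely trivial. Claim 2.1 completes the proof of the theorem. □

### 7.3. Two Consequences

**Consequence 7.1.** The smooth lists are not recursively enumerable. Hence no system of effectively checkable certificates accepts exactly the smooth lists.

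**Proof:**
The pairs $(\Gamma,w)$ with $w$ not finitely trivial can be enumerated by searching through the finite groups. An enumeration of the smooth lists would enumerate the remaining pairs, contrary to Claim 2.1. □

**Consequence 7.2.** There is no computable function $f$ such that every non-smooth list over $V$ has a non-smooth model with all $d_v\le f(|V|)$.

**Proof:**
Suppose that $f$ exists. By Theorem 3.2 and Lemma 2.1, $w$ is finitely trivial if and only if $M_d(\Sigma)=M_d(\Sigma^\flat)$ for the finitely many $d$ bounded by $f(|V|)$. Each of these equalities is a first-order sentence about the real numbers, and so is decidable by Tarski's theorem. This contradicts Claim 2.1. □
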